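# Expressive Power of Diffusion Networks on Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion networks learn on surfaces by alternating heat diffusion with pointwise perceptrons, starting from the heat kernel signature. Their filters are isotropic and their geometric input is spectral, and either feature might limit what they can represent. We determine on which closed surfaces these networks are universal. On every closed surface other than the torus, they uniformly approximate all continuous invariant and equivariant maps over any compact family of metrics and signals. No assumption is made on eigenvalue multiplicities, symmetries or analyticity. On the torus this is false: we give two non-isometric real-analytic tori that no diffusion network distinguishes, even with gradient features. The exceptional metrics on the torus are nowhere dense. The proof shows that diffusion layers recover the universal cover of the surface, and that the heat kernel signature then recovers the group of deck transformations.

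## 1 Introduction

A surface does not change when it is reparametrized, and many tasks in shape analysis should also ignore how it is bent in space. A network for such a task should be invariant under isometries if it labels the whole shape, and equivariant if it labels each point. Building every layer from the Laplace–Beltrami operator guarantees these symmetries. This paper asks whether anything else is lost by doing so.

**Deep learning on surfaces.** We study networks with three components: the heat kernel signature (HKS) of Sun et al. (2009) as input, heat diffusion for learned times, and pointwise multilayer perceptrons (MLPs). These form the isotropic core of DiffusionNet (Sharp et al., 2022), which adds gradient features in order to obtain directional filters. The cost of isotropy has been debated even on the round sphere. Esteves et al. (2020) regard it as a limit on expressivity, while the experiments of Defferrard et al. (2020) suggest that anisotropic filters may be unnecessary. In shape analysis the surface is itself part of the input, so the network must also infer the geometry and the topology.

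**Separation results for diffusion networks.** The spectrum does not determine a surface (Vignéras, 1980; Sunada, 1985). The standard guarantee for the HKS is the informative theorem of Sun et al. (2009): a homeomorphism that preserves the HKS is an isometry, provided that both manifolds have simple spectrum. This excludes, for example, every shape with a symmetry of order three, and it presupposes a continuous correspondence between the shapes. For networks we need neither hypothesis. We prove that their outputs at a single point determine the surface, the signal and the point up to isometry, whenever the surface is not a torus.

**Universality results for diffusion networks.** Since separation holds for every metric, it yields approximation that is uniform over compact families of shapes. Such families may contain symmetric shapes, eigenvalue crossings and several topological types. To our knowledge, no universal approximation theorem was previously available for these networks.

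**The torus.** The exception is real. We construct two non-isometric tori on which all networks agree. We also construct a single torus with two indistinguishable points that are related by no isometry.

**Outline and contribution.** Section 2 reviews earlier work and fixes notation, and Section 3 defines the networks. Section 4 states the main result: *diffusion networks are universal on a closed surface if and only if it is not a torus*. Section 5 derives the positive part from two rigidity theorems, which are proved in the appendix. Section 6 gives the counterexamples.

## 2 Related work

Sharp et al. (2022) show that, in the plane, diffusion followed by a pointwise map can represent radially symmetric convolutions. This describes a class of filters, and leaves open the expressive power of a deep network whose input shape varies. On graphs, networks built on spectral invariants are bounded by Weisfeiler–Leman tests (Zhang et al., 2024), and are incomplete even when the spectrum is simple (Hordan et al., 2025). Our results show that smooth surfaces behave differently.

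The two-point heat kernel determines the metric (Varadhan, 1967), but much less is known about its diagonal. Wyman and Xi (2023) ask whether the diagonal data at a point locate that point on a known manifold, and prove this for generic metrics. Wang, Wyman and Xi (2023) treat the surfaces on which these data are the same at all points. The link between wave singularities and geodesic loops, which we also use, is classical (Duistermaat and Guillemin, 1975). We use the covector of each singularity as well as its time. In dimension two, this covector identifies any loop that has a corner.

Mendes and Radeschi (2020) and Lin, Mendes and Radeschi (2025) relate algebras of functions that are stable under the Laplacian to equidistant partitions of spheres and of compact homogeneous spaces. We borrow their viewpoint, in particular the use of gradient Gram matrices and of geodesics normal to the partition. Their algebras consist of algebraic functions. For arbitrary smooth metrics, we control these geodesics by propagation of singularities.

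To pass from separation to approximation, we use the form of the Stone–Weierstrass theorem given by Timofte (2005). We treat the output location as an additional input, as Maehara and NT (2019) and Azizian and Lelarge (2021) do for graph networks.

### 2.1 Notations: surfaces with signals

A *closed surface* is a compact connected smooth 2-manifold without boundary, orientable or not. A *shape* is a triple $S=(M,g,f)$, where $M$ is a closed surface, $g$ is a smooth Riemannian metric and $f\in C(M,\mathbb R^p)$ is a signal. The case $p=0$ means that there is no signal.

We write $d$ for the distance, $K$ for the Gaussian curvature and $\mu$ for the area measure normalized to mass one. Let $(\varphi_j)$ be an eigenbasis, orthonormal for the unnormalized area, with $-\Delta\varphi_j=\lambda_j\varphi_j$. The heat operator $P_t=e^{t\Delta}$ has kernel $k_t$, and the HKS is
$$h_t(x)=k_t(x,x)=\sum_j e^{-\lambda_jt}|\varphi_j(x)|^2,\qquad t>0.$$

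A *compact family on $M$* is a compact set of pairs $(g,f)$, for the $C^\infty$ topology on metrics and the uniform topology on signals. A *compact family* $\mathcal K$ is a finite disjoint union of such sets, possibly on different surfaces. Its pointed shapes form a compact space
$$\widehat{\mathcal K}=\{(S,x):S\in\mathcal K,\ x\text{ a point of }S\}.$$

### 2.2 Definitions: invariant and equivariant maps

An *isomorphism* $\phi:S\to S'$ is an isometry $(M,g)\to(M',g')$ with $f'\circ\phi=f$. It need not preserve orientation.

**Definition 1.** $\mathcal C_I(\mathcal K)$ is the set of continuous maps $F:\mathcal K\to\mathbb R^q$ that take equal values on isomorphic shapes. $\mathcal C_E(\mathcal K)$ is the set of continuous maps $F:\widehat{\mathcal K}\to\mathbb R^q$ such that $F(S',\phi(x))=F(S,x)$ for every isomorphism $\phi:S\to S'$ between members of $\mathcal K$. Both sets carry the uniform norm.

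## 3 Diffusion network definitions

The input layer selects finitely many positive times and returns the function
$$L_0(S)=(f,h_{t_1},\dots,h_{t_k}).$$
A diffusion layer maps $u=(u_1,\dots,u_n)\in C(M,\mathbb R^n)$ to
$$L(u)(x)=m\big(u(x),\,P_{s_1}u_1(x),\dots,P_{s_n}u_n(x)\big).$$
Here the times $s_i>0$ and the ReLU MLP $m$ are learnable, and they do not depend on the shape. The equivariant and invariant networks are
$$\mathrm{DN}_E=\{L_T\circ\dots\circ L_1\circ L_0:T\ge1\},\qquad
\mathrm{DN}_I=\Big\{S\mapsto m\Big(\int_M u(S,x)\,d\mu(x)\Big):u\in\mathrm{DN}_E,\ m\text{ an MLP}\Big\}.$$

The heat kernel depends continuously on the metric, so networks with $q$ outputs belong to $\mathcal C_E(\mathcal K)$ and $\mathcal C_I(\mathcal K)$ respectively. A ReLU MLP can represent the identity. Hence $\mathrm{DN}_E$ is stable under concatenation, under pointwise composition with an MLP, and under each $P_s$.

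## 4 Theoretical results for diffusion networks

### 4.1 Swept tori

Write $M=X/\Gamma$, where $X$ is the Riemannian universal cover and $\Gamma$ is the deck group. The *displacement* of $\gamma\in\Gamma$ is the function $\ell_\gamma(x)=d(x,\gamma x)$ on $X$.

**Definition 2.** A Riemannian torus is *swept* if the deck transformations with non-constant displacement do not generate $\Gamma$.

On a swept torus, some nontrivial homotopy class has a shortest closed geodesic through every point. Flat tori are examples.

Swept metrics are nowhere dense. Indeed, for a fixed $\gamma\ne1$, non-constancy of $\ell_\gamma$ is an open condition on $g$. To see that it is dense, suppose that $\ell_\gamma$ is constant. Take a shortest loop in the class $\gamma$ and a point $x$ off this loop. Multiply $g$ by $1+\varepsilon\eta$, where $\eta\ge0$ is smooth, vanishes on the loop and is positive at $x$. The displacement is unchanged on the loop and increases at $x$. It remains to intersect the open dense sets given by two generators of $\Gamma$.

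### 4.2 Separating power of diffusion networks

Write $(S,x)\sim(S',x')$ if $u(S,x)=u(S',x')$ for all $u\in\mathrm{DN}_E$.

**Theorem 3.** *Let $S$ and $S'$ be shapes, and suppose that the surface of $S$ is not a swept torus.*

1. *$(S,x)\sim(S',x')$ if and only if some isomorphism $S\to S'$ maps $x$ to $x'$.*
2. *All networks of $\mathrm{DN}_I$ agree on $S$ and $S'$ if and only if $S$ and $S'$ are isomorphic.*

The second shape is arbitrary. In particular, the two surfaces are not assumed to be homeomorphic.

### 4.3 Approximation results for diffusion networks

**Theorem 4.** *If the compact family $\mathcal K$ contains no swept torus, then*
$$\overline{\mathrm{DN}_I}=\mathcal C_I(\mathcal K)\qquad\text{and}\qquad\overline{\mathrm{DN}_E}=\mathcal C_E(\mathcal K).$$
*Both equalities fail for a family of two real-analytic metrics on the torus, with zero signal. Thus diffusion networks are universal on all compact families on a closed surface $M$ if and only if $M$ is not a torus.*

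For instance, let $\mathcal K$ be a compact family on the sphere or on a surface of genus at least two. Given $F\in\mathcal C_E(\mathcal K)$ and $\varepsilon>0$, one network is within $\varepsilon$ of $F$ at every point of every shape of $\mathcal K$. Directional filters may make the approximation more efficient, but they are not needed for it to exist.

## 5 Expressiveness of diffusion networks

We first relate the two theorems.

**Lemma 5.** *On any compact family, the closure of $\mathrm{DN}_E$ consists of the continuous functions on $\widehat{\mathcal K}$ that are constant on the classes of $\sim$.*

*Proof.* By concatenation, it suffices to treat scalar outputs. These form a vector space that contains the constants. MLPs approximate multiplication uniformly on compact sets, so its closure is a unital subalgebra of $C(\widehat{\mathcal K})$. A closed unital subalgebra of the real continuous functions on a compact space contains every continuous function that takes equal values at all pairs of points that the subalgebra does not separate (Timofte, 2005; see Azizian and Lelarge, 2021, Appendix D, for a proof). The converse inclusion is clear. ∎

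The geometric content lies in the next two theorems, proved in Appendices B and C.

**Theorem 6 (Networks determine the universal cover).** *Suppose that $(S,x_0)\sim(S',x_0')$. Then $M$ and $M'$ have the same area. Moreover, there are a complete simply connected Riemannian surface $X$, Riemannian coverings $\pi:X\to M$ and $\pi':X\to M'$, and a point $z_0\in X$ such that $\pi(z_0)=x_0$, $\pi'(z_0)=x_0'$ and*
$$(S,\pi(z))\sim(S',\pi'(z))\qquad\text{for all }z\in X.$$

**Theorem 7 (The HKS detects deck transformations).** *Let $\pi:X\to M$ and $\pi':X\to M'$ be universal Riemannian coverings of closed surfaces, with deck groups $\Gamma$ and $\Gamma'$. Suppose that $h_t\circ\pi=h'_t\circ\pi'$ for all $t>0$. Then every $\gamma\in\Gamma$ with $\gamma^2\neq1$ and non-constant displacement belongs to $\Gamma'$.*

*Proof of Theorem 3.* The "if" parts follow from equivariance. Suppose that $(S,x)\sim(S',x')$ and apply Theorem 6. Since $f$ and $h_t$ are network outputs, $f\circ\pi=f'\circ\pi'$ and $h_t\circ\pi=h_t'\circ\pi'$. It suffices to prove $\Gamma=\Gamma'$, because the identity of $X$ then descends to the required isomorphism. As the areas agree, the inclusion $\Gamma\subseteq\Gamma'$ is enough. By uniformization, $g$ is conformal, and hence bi-Lipschitz, to a metric of constant curvature. There are four cases.

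- *Negative Euler characteristic.* The group $\Gamma$ is torsion-free. Every nontrivial isometry of the hyperbolic plane has unbounded displacement, so $\ell_\gamma$ is unbounded for all $\gamma\ne1$. Theorem 7 gives $\Gamma\subseteq\Gamma'$.
- *Klein bottle.* The orientation-reversing elements generate $\Gamma$. They are glide reflections of the flat metric, so they have infinite order and unbounded displacement. Theorem 7 applies to them.
- *Torus that is not swept.* Theorem 7 applies to a generating set, by Definition 2.
- *Sphere or projective plane.* Here $X$ is a sphere, and $|\Gamma'|=|\Gamma|\le2$ by equality of areas. The isometry group of $X$ is a compact group of conformal maps of the round sphere, so it is conjugate to a subgroup of $O(3)$. The only involution of $O(3)$ without a fixed point on the sphere is $-\mathrm{Id}$. Hence $\Gamma=\Gamma'$.

For the second statement, suppose that all invariant networks agree on $S$ and $S'$. If no point of $M$ were equivalent to a point of $M'$, Lemma 5 would give an equivariant network close to $0$ on $M$ and close to $1$ on $M'$. Its mean would separate the two shapes. So some pair of points is equivalent, and the first statement applies. ∎

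*Proof of Theorem 4.* By Theorem 3, the functions described in Lemma 5 are exactly those of $\mathcal C_E(\mathcal K)$. To approximate $F\in\mathcal C_I(\mathcal K)$, approximate the equivariant map $(S,x)\mapsto F(S)$ and take the mean over $x$.

For the negative statement, take the two tori of Theorem 8 below. The target equal to $0$ on one and $1$ on the other lies in both $\mathcal C_I$ and $\mathcal C_E$. Every network approximates it with error at least $1/2$. ∎

## 6 Counterexamples on the torus

Let $U$ and $V$ be smooth positive 1-periodic functions. Equip $X=\mathbb R^2$ with the Liouville metric
$$g=\big(U(z_1)+V(z_2)\big)\,(dz_1^2+dz_2^2),$$
and set
$$\Gamma_\pm=\{(j,k)\in\mathbb Z^2:j\equiv\pm k \bmod 3\},\qquad M_\pm=X/\Gamma_\pm .$$
Both $M_+$ and $M_-$ are threefold covers of $X/\mathbb Z^2$. We use the same letter for a point of $X$ and for its images.

**Theorem 8.** *For all $U,V$ and all $z\in X$, we have $(M_+,z)\sim(M_-,z)$. Moreover, let $b(s)=3+\cos2\pi s+\sin4\pi s$.*

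1. *If $U=b$ and $V=2b$, then $M_+$ and $M_-$ are not isometric, but all invariant networks agree on them.*
2. *If $U(s)=3+\cos 2\pi s$ and $V=2b$, then the points $(\frac14,0)$ and $(-\frac14,0)$ of $M_+$ are equivalent, but no isometry of $M_+$ maps one to the other.*

The proof conjugates one factor of a separated eigenfunction. Similar uses of separation of variables are familiar for isospectral periodic potentials (Eskin, Ralston and Trubowitz, 1984).

*Proof.* Let $H(\alpha,\beta)$ be the space of locally square-integrable complex functions satisfying $\psi(z+(j,k))=\alpha^j\beta^k\psi(z)$. With $\omega=e^{2\pi i/3}$, we have orthogonal decompositions preserved by $\Delta$:
$$L^2(M_+)=H(1,1)\oplus H(\omega,\bar\omega)\oplus H(\bar\omega,\omega),\qquad
L^2(M_-)=H(1,1)\oplus H(\omega,\omega)\oplus H(\bar\omega,\bar\omega).$$

Fix $\alpha,\beta\in\{\omega,\bar\omega\}$ and $\lambda\ge0$. In $H(\alpha,\beta)$, the equation $-\Delta\psi=\lambda\psi$ reads $(A+B)\psi=0$, where
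$$A=-\partial_1^2-\lambda U(z_1),\qquad B=-\partial_2^2-\lambda V(z_2).$$
The operators $A$ and $B$ are self-adjoint on $L^2(0,1)$ with quasi-periodic boundary conditions of multipliers $\alpha$ and $\beta$. Their eigenvalues are simple. Indeed, the Wronskian of two eigenfunctions of $A$ with the same eigenvalue is constant and is multiplied by $\alpha^2\ne1$ over a period, so it vanishes. The same holds for $B$.

The $\lambda$-eigenspace therefore has a basis of products $u_i(z_1)v_i(z_2)$, with $Au_i=\kappa_iu_i$, $Bv_i=-\kappa_iv_i$ and distinct $\kappa_i$. These products are orthogonal for the Riemannian area, because for $i\neq j$
$$\iint(U+V)\,u_i\bar u_j\,v_i\bar v_j=\int Uu_i\bar u_j\int v_i\bar v_j+\int u_i\bar u_j\int Vv_i\bar v_j=0 .$$
Likewise, the products $u_i\bar v_i$ form an orthogonal basis of the $\lambda$-eigenspace of $H(\alpha,\bar\beta)$. They have the same moduli as the $u_iv_i$, and hence the same norms. These moduli are $\mathbb Z^2$-periodic, and the summand $H(1,1)$ is common to both tori.

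It follows that, for each $t$, the HKS of $M_+$ and the HKS of $M_-$ are pullbacks of one function on $X/\mathbb Z^2$. Diffusion and pointwise maps commute with pullback by Riemannian coverings. By induction on the layers, the two outputs of any equivariant network are again pullbacks of one function. This proves the equivalence, and also the agreement of invariant networks.

We now examine isometries. An isometry $M_+\to M_\pm$ lifts to a conformal bijection of the plane, so the lift is $z\mapsto Rz+a$ with $R$ a linear similarity and $R\Gamma_+=\Gamma_\pm$. Both lattices have covolume 3. Thus $R$ is orthogonal, and the lift preserves the function $U(z_1)+V(z_2)$. In both examples, the Fourier coefficients of this function at the frequencies of length one are $\frac12$ at $(\pm1,0)$ and $1$ at $(0,\pm1)$. This forces $R=\mathrm{diag}(\pm1,\pm1)$ and $a\in\mathbb Z^2$.

In the first example, the sine terms force $R=\mathrm{Id}$. Since $\Gamma_+\ne\Gamma_-$, the tori are not isometric.

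In the second example, the sine term forces $R=\mathrm{diag}(\pm1,1)$, and $R\Gamma_+=\Gamma_+$ then gives $R=\mathrm{Id}$. So the isometries of $M_+$ are integer translations, and none relates the two given points. However, $R_0=\mathrm{diag}(-1,1)$ induces an isometry $M_-\to M_+$. Hence $(M_+,z)\sim(M_-,z)\sim(M_+,R_0z)$. ∎

The induction only uses that the layers commute with pullback by orientation-preserving Riemannian coverings. The counterexample in part 1 therefore persists when the gradient features of DiffusionNet are added. Part 2 shows that one cannot always hear one's location on a closed surface, in the sense of Wyman and Xi (2023).

## 7 Conclusion

We determined the closed surfaces on which diffusion networks are universal: all of them except the torus. On the torus, universality holds away from a nowhere dense set of metrics and fails for explicit Liouville metrics. The results concern the continuum model, and they give no bounds on depth or width. Quantitative versions, surfaces with boundary, and the question of whether every exceptional torus carries a Liouville metric remain open.

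## A Classical results on heat and wave kernels

We identify vectors with covectors through the metric, and write $\mathrm{WF}$ for the wave front set. Besides elementary Riemannian geometry, we use the following facts.

**(H) Heat kernel** (Berline et al., 1992, Chapter 2; Varadhan, 1967). On a closed surface, $k_t$ is smooth and positive, and it depends continuously on the metric in the $C^\infty$ topology. For continuous $u$, the function $P_tu$ converges uniformly to $u$ as $t\to0$, and to $\int u\,d\mu$ as $t\to\infty$. As $t\to0$, uniformly in $x$ and $y$,
$$4\pi t\,h_t(x)=1+\tfrac t3K(x)+O(t^2),\qquad -4t\log k_t(x,y)\to d(x,y)^2 .$$

**(P) Propagation of singularities** (Hörmander, Theorem 26.1.1). Let $D$ be a differential operator with smooth coefficients and real principal symbol $p$. If $D\nu=0$, then $\mathrm{WF}(\nu)$ is contained in $p^{-1}(0)$ and is invariant under the Hamiltonian flow of $p$.

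**(W) Wave kernel** (Duistermaat and Guillemin, 1975, §1). Let $W(t,x,y)$ be the kernel of $\cos(t\sqrt{-\Delta})$ on a complete surface. It is supported in $\{d(x,y)\le|t|\}$. For $t>0$, it is a Lagrangian distribution with nowhere vanishing principal symbol. Its Lagrangian is the set of covectors
$$\big(t,\sigma(0),\sigma(t);\ \tau,\ \tau\dot\sigma(0),\ -\tau\dot\sigma(t)\big),$$
where $\tau\ne0$ and $\sigma$ is a unit-speed geodesic. The statement for complete surfaces follows from the statement for closed ones by finite propagation speed.

## B Recovering the universal cover

This section proves Theorem 6. Fix shapes $S,S'$ and equivalent points $x_0\in M$, $x_0'\in M'$. We work on the disjoint union $N=M\sqcup M'$ and write $x\sim y$ for points of $N$. The relation is closed, so $Y=N/{\sim}$ is compact and metrizable. Let $c:N\to Y$ be the quotient map.

### B.1 Basic functions

Call a continuous function on $N$ *basic* if it is constant on classes. By Lemma 5, the basic functions are the uniform limits of network outputs. They are therefore stable under $P_t$.

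Let $\mathcal B$ be the algebra of smooth basic functions. It has the following properties.

- It separates classes, because $P_tu\to u$ as $t\to0$.
- It is stable under $\Delta$, because $\Delta a=\lim_{t\to0}(P_ta-a)/t$.
- It contains $\langle\nabla a,\nabla b\rangle=\frac12\big(\Delta(ab)-a\Delta b-b\Delta a\big)$ for all $a,b\in\mathcal B$.
- It contains $K$, by the expansion in (H).

Letting $t\to\infty$ in $h_t(x_0)=h_t(x_0')$ shows that the two areas agree. Letting $t\to\infty$ in $P_tu(x_0)=P_tu(x_0')$, for basic $u$, gives $c_*\mu=c_*\mu'$. We denote this measure on $Y$ by $\bar\mu$.

**Lemma 9.** *Let $x\sim x'$ be points of $N$, and let $y$ lie in the component of $x$. There is $y'\sim y$ in the component of $x'$ with $d(x',y')\le d(x,y)$.*

*Proof.* Suppose not. The class of $y$ is compact, so it misses the closed ball about $x'$ of some radius $r>d(x,y)$. Urysohn's lemma on $Y$ gives a basic function $u:N\to[0,1]$ that vanishes on this ball and equals $1$ at $y$. By (H),
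$$\limsup_{t\to0}\,-4t\log P_tu(x)\le d(x,y)^2<r^2\le\liminf_{t\to0}\,-4t\log P_tu(x').$$
This contradicts $P_tu(x)=P_tu(x')$. ∎

### B.2 Regular points

The *rank* of $x$ is the dimension of $\{\nabla a(x):a\in\mathcal B\}$. It is constant on classes, since the Gram matrices of these gradients are basic. Call $x$ *regular* if the rank is constant near $x$. The rank is lower semicontinuous and takes finitely many values, so regular points are dense. By Lemma 9, every point equivalent to a regular point is regular.

**Lemma 10.** *Let $x\sim x'$ be regular of rank $r\ge1$. Let $a=(a_1,\dots,a_r)\in\mathcal B^r$ have independent gradients at $x$. There are neighborhoods $O$ of $x$ and $O'$ of $x'$, an open set $\Omega\subseteq\mathbb R^r$ and a continuous injection $\hat c:\Omega\to Y$ such that $a$ maps each of $O,O'$ submersively onto $\Omega$, and $c=\hat c\circ a$ on $O\cup O'$.*

*Proof.* The gradients are also independent at $x'$. Choose $O$ and $O'$ on which the rank is $r$ and on which $a$ is a submersion with connected fibers. On these sets, the gradient of every $b\in\mathcal B$ is a combination of the $\nabla a_i$. Thus $b$ is constant on each fiber, and each fiber lies in one class.

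By Lemma 9, every point close enough to $x$ is equivalent to a point of $O'$, which must have the same value of $a$. So for $\xi$ in some open neighborhood $\Omega$ of $a(x)$, the fibers over $\xi$ in $O$ and in $O'$ are nonempty and lie in one class $\hat c(\xi)$. Intersect $O$ and $O'$ with $a^{-1}(\Omega)$. The map $\hat c$ is continuous because submersions have local sections. It is injective because $a$ is basic. ∎

### B.3 Propagation along normal geodesics

The next lemma carries the equivalence through non-regular points without describing them.

**Lemma 11.** *In the setting of Lemma 10, suppose that $x\in M$ and $x'\in M'$. For every linear combination $b$ of $a_1,\dots,a_r$ and every $s\in\mathbb R$,*
$$\exp_x(s\nabla b(x))\sim\exp_{x'}(s\nabla b(x')).$$

*Proof.* We construct a measure on $M\times M'$ that is supported on equivalent pairs and solves a differential equation. We then follow its singularities.

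*The measure.* Disintegrate $\mu=\int\mu_\eta\,d\bar\mu(\eta)$ and $\mu'=\int\mu'_\eta\,d\bar\mu(\eta)$ along $c$, and put
$$\nu=\int_Y\mu_\eta\otimes\mu'_\eta\,d\bar\mu(\eta).$$
Its support is contained in the closed set $\{(y,y'):y\sim y'\}$.

*The equation.* The operator $Eu(\eta)=\int u\,d\mu_\eta$ is the adjoint of the isometric pullback $L^2(\bar\mu)\to L^2(\mu)$. Define $E'$ in the same way. Since $P_t$ preserves basic functions, there is an operator $Q_t$ on $C(Y)$ with $P_t(\phi\circ c)=(Q_t\phi)\circ c$ on all of $N$. As $P_t$ is a self-adjoint contraction of $L^2(\mu)$, the operator $Q_t$ extends to a self-adjoint contraction of $L^2(\bar\mu)$. Taking adjoints gives $EP_t=Q_tE$ and $E'P_t=Q_tE'$. Hence, for $u\in C^\infty(M)$ and $u'\in C^\infty(M')$,
$$\int P_tu\otimes u'\,d\nu=\langle Q_tEu,E'u'\rangle=\langle Eu,Q_tE'u'\rangle=\int u\otimes P_tu'\,d\nu .$$
Differentiate at $t=0$. Sums of products are dense in $C^\infty(M\times M')$, so in the sense of distributions
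$$(\Delta_M-\Delta_{M'})\,\nu=0. \tag{1}$$

*The pair $(x,x')$ lies in the support.* Let $O_1\subseteq O$ and $O_1'\subseteq O'$ be open neighborhoods of $x$ and $x'$. By Lemma 10,
$$(E\mathbf 1_{O_1})\,\bar\mu=\hat c_*a_*(\mu|_{O_1}),\qquad (E'\mathbf 1_{O_1'})\,\bar\mu=\hat c_*a_*(\mu'|_{O_1'}).$$
Since $a$ is a submersion, both $a_*(\mu|_{O_1})$ and $a_*(\mu'|_{O'_1})$ dominate a positive multiple of Lebesgue measure on a small ball about $a(x)$. The two displayed measures are therefore not mutually singular. It follows that
$$\nu(O_1\times O_1')=\int E\mathbf 1_{O_1}\cdot E'\mathbf 1_{O_1'}\,d\bar\mu>0 .$$

*The singularities.* Near $(x,x')$, take coordinates whose first $r$ members are $a_i(y)-a_i(y')$. These $r$ coordinates vanish on the support of $\nu$. For any cutoff $\chi\ge0$ in this chart with $\chi(x,x')>0$, the Fourier transform of $\chi\nu$ is thus a positive constant on the frequencies $(\zeta,0)$, $\zeta\in\mathbb R^r$. Consequently, for every nonzero combination $b$,
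$$\big(x,x';\,db(x),-db(x')\big)\in\mathrm{WF}(\nu).$$
Up to a constant factor, the principal symbol in (1) is $\frac12(|\xi|^2-|\xi'|^2)$. Its Hamiltonian curve through this covector projects to
$$s\mapsto\big(\exp_x(s\nabla b(x)),\ \exp_{x'}(s\nabla b(x'))\big).$$
By (P), this curve stays in the support of $\nu$. ∎

### B.4 Propagation along all geodesics

Let $x\in M$ and $x'\in M'$ be equivalent, and let $I:T_xM\to T_{x'}M'$ be a linear isometry.

- $I$ is *adapted* if $I\nabla a(x)=\nabla a(x')$ for all $a\in\mathcal B$.
- $I$ is *good* if $\exp_x(v)\sim\exp_{x'}(Iv)$ for all $v\in T_xM$.

An adapted isometry exists for every such pair, because the Gram matrices of the gradients agree. A limit of good isometries is good, because $\sim$ is closed.

**Lemma 12.** *An adapted isometry at a regular point is good.*

*Proof.* We distinguish the three possible ranks.

*Rank 2.* This is Lemma 11.

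*Rank 0.* All functions of $\mathcal B$ are constant on some ball about $x$, so the class of $x$ contains this ball. By Lemma 9, it contains a ball about each of its points. The class is therefore open and closed, and it meets both components. So it is all of $N$.

*Rank 1.* Choose $a\in\mathcal B$ with $\nabla a(x)\ne0$. All points of the class of $x$ are regular, and $|\nabla a|$ is constant on this class. By Lemma 10, the class is locally a regular level set of $a$, so it is a compact one-dimensional submanifold of $N$. Its unit normal is $n=\nabla a/|\nabla a|$. The function
$$\operatorname{div}n=\frac{\Delta a}{|\nabla a|}-\frac{\langle\nabla a,\nabla|\nabla a|^2\rangle}{2|\nabla a|^3}$$
takes a single value $\kappa$ on the class.

Let $\alpha:\mathbb R\to M$ and $\alpha':\mathbb R\to M'$ be periodic unit-speed parametrizations of the components of the class through $x$ and $x'$. Choose them so that $\alpha(0)=x$, $\alpha'(0)=x'$ and $\dot\alpha'(0)=I\dot\alpha(0)$. Put
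$$G(s,\theta)=\exp_{\alpha(\theta)}(sn),\qquad G'(s,\theta)=\exp_{\alpha'(\theta)}(sn).$$
Lemma 11 gives $G(s,\theta)\sim G'(s,\theta')$ for all $s,\theta,\theta'$. In particular, $K\circ G$ and $K\circ G'$ are the same function $K(s)$ of $s$ alone.

The fields $\partial_\theta G$ and $\partial_\theta G'$ are normal Jacobi fields. Hence both maps pull the metric back to $ds^2+w(s)^2d\theta^2$, where
$$\ddot w+K(s)w=0,\qquad w(0)=1,\qquad\dot w(0)=\kappa .$$
Let $J$ be the component of $\{w>0\}$ that contains $0$. On $J\times\mathbb R$, the maps $G$ and $G'$ are local isometries, and $dG'=I\circ dG$ at the origin.

Consider a unit-speed geodesic of $J\times\mathbb R$ that starts at the origin and is not tangent to $\partial_s$. Clairaut's relation gives $w^2\dot\theta=C$ for a constant $C\neq0$. Thus $w\ge|C|$, $|\dot\theta|\le1/|C|$ and $|\dot s|\le1$ along it. Since $w$ vanishes at the finite endpoints of $J$, the geodesic stays in a compact set during any bounded time interval. It is therefore defined for all times.

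Its images under $G$ and $G'$ are pointwise equivalent geodesics whose initial velocities correspond under $I$. This proves $\exp_x(v)\sim\exp_{x'}(Iv)$ when $v$ is not parallel to $n$. The remaining vectors are covered by Lemma 11. ∎

### B.5 Proof of Theorem 6

Equality of areas was shown in Section B.1. Take regular points $x_j\to x_0$. Lemma 9 gives $x_j'\sim x_j$ in $M'$ with $x_j'\to x_0'$. Adapted isometries at $(x_j,x_j')$ are good by Lemma 12. A subsequence converges to a good isometry $I_0$ at $(x_0,x_0')$.

Fix $\delta>0$ smaller than both injectivity radii. For a good isometry $I$ at $(x,x')$, define
$$\Phi_I=\exp_{x'}\circ I\circ\exp_x^{-1}\qquad\text{on the ball }B(x,\delta).$$
Then $\Phi_I(y)\sim y$ for all $y$ in the ball, so $\Phi_I$ preserves $K$. In geodesic polar coordinates, the curvature determines the metric through the Jacobi equation. Hence $\Phi_I$ is an isometry onto $B(x',\delta)$.

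This isometry preserves all basic functions, so its differential is adapted at every point. By Lemma 12 the differential is good at regular points, and by density it is good at every point of the ball.

We can therefore restart the construction from any point of the ball, with the same radius $\delta$. The germ of $\Phi_{I_0}$ thus continues along every path, through local isometries that send each point to an equivalent point. A local isometry on a connected set is determined by its value and differential at one point, so the monodromy principle applies.

Let $\pi:X\to M$ be the universal cover, and let $z_0$ lie over $x_0$. We obtain a local isometry $\pi':X\to M'$ with $\pi'(z_0)=x_0'$ and $\pi'(z)\sim\pi(z)$ for all $z$. Since $X$ is complete, $\pi'$ is a covering. ∎

## C Recovering the deck group

This section proves Theorem 7. It rests on the following property of the Euclidean plane:

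$$\text{a nonzero sum of two unit vectors determines the two vectors, up to order.}\tag{2}$$

Let $\beta$ be an isometry of $X$, and let $\sigma:[0,t]\to X$ be a unit-speed geodesic from $x$ to $\beta x$. Its *end directions* are the unit vectors
$$u=\dot\sigma(0),\qquad v=-d\beta^{-1}\dot\sigma(t)$$
of $T_xX$. They satisfy
$$\exp_x(tu)=\beta x,\qquad\exp_x(tv)=\beta^{-1}x. \tag{3}$$
When $\beta$ is a deck transformation, $\sigma$ projects to a geodesic loop, and $u+v\ne0$ means that this loop has a corner.

### C.1 Finding a nondegenerate loop with a corner

**Lemma 13.** *Let $\gamma\in\Gamma$ satisfy $\gamma^2\ne1$, and suppose that $\ell=\ell_\gamma$ is not constant. There is a nonempty open set $O\subseteq X$ such that, for $x\in O$, the point $\gamma x$ is outside the cut locus of $x$ and $d\ell(x)\ne0$.*

*Proof.* The function $\ell$ is non-constant on some chart diffeomorphic to $\mathbb R^2$. Translate the chart so that $\ell(y_1)<\ell(0)$ for some $y_1$, and put $\psi(y)=\varepsilon|y|^2$. For small $\varepsilon>0$, the function $\ell+\psi$ attains its minimum over the chart at a point $x\ne0$. In particular $\nabla\psi(x)\neq0$.

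Let $\sigma$ be any minimizing geodesic from $x$ to $\gamma x$, with length $t=\ell(x)$ and end directions $u,v$. It minimizes
$$\operatorname{Length}(\eta)+\psi(\eta(0))$$
among nearby paths $\eta:[0,t]\to X$ with $\eta(t)=\gamma\eta(0)$. The first variation formula gives
$$u+v=\nabla\psi(x)\ne0 .$$
The group $\Gamma$ acts freely and $\gamma^2\ne1$, so $\gamma x\ne\gamma^{-1}x$. By (3), $u\neq v$. Hence $u$ and $v$ are linearly independent.

*The minimizing geodesic is unique.* The end directions of any other one have the same sum. By (2), its initial velocity is $u$ or $v$. The second choice would give $\gamma x=\gamma^{-1}x$.

*Its endpoints are not conjugate.* For a vector field $Z$ along $\sigma$ with $Z(t)=d\gamma Z(0)$, the variation $\exp_\sigma(sZ)$ is admissible. Its second variation is
$$Q(Z,Z)=\operatorname{Ind}(Z^\perp,Z^\perp)+\operatorname{Hess}\psi(Z(0),Z(0))\ge0,$$
where $\operatorname{Ind}$ is the index form of $\sigma$. Suppose that a nonzero normal Jacobi field $J$ vanishes at both ends. Then $Q(J,J)=0$. Since $Q$ is positive semidefinite, every admissible $Z$ satisfies
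$$0=Q(J,Z)=\langle\dot J(t),d\gamma Z(0)\rangle-\langle\dot J(0),Z(0)\rangle .$$
Thus $\dot J(0)=d\gamma^{-1}\dot J(t)$. This vector is nonzero and orthogonal to both $u$ and $v$, which is impossible.

So $\gamma x$ is outside the cut locus of $x$. Therefore $\ell$ is smooth near $x$, with $\nabla\ell(x)=-(u+v)\ne0$. Both conclusions are open conditions on $x$. ∎

### C.2 Proof of Theorem 7

*From heat to waves.* Put $e_\lambda=\sum_{\lambda_j=\lambda}|\varphi_j|^2$, so that $h_t=\sum_\lambda e^{-\lambda t}e_\lambda$. Uniqueness of Dirichlet series gives $e_\lambda\circ\pi=e'_\lambda\circ\pi'$ for every $\lambda$.

Let $W$ be the wave kernel of $X$. For an isometry $\beta$ of $X$, set
$$W_\beta(t,x)=W(t,x,\beta x),\qquad t>0 .$$
This pullback is well defined because $\tau\ne0$ in (W). By symmetry and invariance of $W$, we have $W_\beta=W_{\beta^{-1}}$. The method of images gives
$$\sum_{\beta\in\Gamma}W_\beta(t,x)=\sum_\lambda\cos(t\sqrt\lambda)\,e_\lambda(\pi(x))=\sum_{\beta\in\Gamma'}W_\beta(t,x) \tag{4}$$
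as distributions. The two outer sums are locally finite, by finite propagation speed.

*Possible singularities.* By (W) and the pullback theorem for wave front sets (Hörmander, Theorem 8.2.4), every element of $\mathrm{WF}(W_\beta)$ has the form
$$\big(t,x;\ \tau,\ \tau(u_1+v_1)\big), \tag{5}$$
where $\tau\neq0$ and $u_1,v_1$ are the end directions of a geodesic of length $t$ from $x$ to $\beta x$.

*An actual singularity.* Let $\gamma$ be as in the theorem. Take $O$ from Lemma 13 and fix $x\in O$. Let $u,v$ be the end directions of the minimizing geodesic from $x$ to $\gamma x$, so that $u+v=-\nabla\ell(x)\ne0$. Put
$$\Xi=\big(\ell(x),x;\ 1,\ u+v\big).$$

The minimizing geodesic is unique and has non-conjugate endpoints. Hence, above a neighborhood of $(\ell(x),x,\gamma x)$, the Lagrangian in (W) is exactly the conormal bundle of the hypersurface $\{t=d(y,y')\}$, without its zero section. On this neighborhood, up to a smooth function,
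$$W(t,y,y')=\int_{\mathbb R}e^{i\tau(t-d(y,y'))}A(y,y',\tau)\,d\tau$$
for an elliptic symbol $A$. Setting $y'=\gamma y$ shows that $W_\gamma$ is conormal to $\{t=\ell(y)\}$, again with an elliptic symbol. Therefore $\Xi\in\mathrm{WF}(W_\gamma)$.

*No cancellation.* Suppose that $\Xi\in\mathrm{WF}(W_\beta)$ for some isometry $\beta$. Comparing with (5) gives $u_1+v_1=u+v\ne0$. By (2), $u$ equals $u_1$ or $v_1$. By (3),
$$\gamma x\in\{\beta x,\ \beta^{-1}x\}. \tag{6}$$
For $\beta\in\Gamma$, freeness of the action then forces $\beta=\gamma^{\pm1}$. Near $(\ell(x),x)$, the left side of (4) is thus $2W_\gamma$ plus finitely many terms whose wave front sets avoid $\Xi$. Its wave front set contains $\Xi$.

*Conclusion.* The same must hold for the right side of (4), so (6) holds for some $\beta\in\Gamma'$. As $x\in O$ was arbitrary,
$$O\subseteq\bigcup_{\beta\in\Gamma'}\{x:\beta x=\gamma x\}.$$
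The group $\Gamma'$ is countable, so by Baire's theorem one of these closed sets has nonempty interior. Two isometries of a connected manifold that agree on a nonempty open set are equal. Hence $\gamma\in\Gamma'$. ∎
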